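# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR LARGE-SCALE PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Theorem 1 of Perold (1984). The theorem characterizes optimal mean-variance portfolios under linear constraints, separable convex piecewise linear transactions costs, and a turnover limit. The covariance matrix may be singular, the bounds may be infinite, and no rank, nondegeneracy or strict feasibility condition is imposed. We linearize the variance and penalize the constraints quadratically. Reflecting one point through another then shows that a finite penalty already yields exact multipliers. Beyond one-variable convexity, the only tool is the compactness of closed bounded sets in $R^n$. The same proof covers Perold's convex approximation to minimum trading sizes.

(PORTFOLIO OPTIMIZATION; LAGRANGE MULTIPLIERS)

## 1. Introduction

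This paper gives a direct proof of the optimality conditions on which the parametric algorithm of Perold (1984) rests. These conditions form the one theorem of that paper. Their sufficiency is easy. Their necessity contains Farkas' lemma as a special case, so an appeal to that lemma, to linear programming duality or to the polyhedral sum rule for subgradients would only move the difficulty elsewhere. We use none of these results, nor any separation theorem.

The idea is as follows. The minimizer of a penalized problem also minimizes a Lagrangian. For a suitable large penalty, this minimizer is the midpoint of a short segment that has a feasible endpoint and along which the Lagrangian is affine. An affine function that is smallest at the midpoint of a segment is constant on it. Hence the Lagrangian attains its minimum at a feasible point, and the theorem follows.

We state the problem in §1.1, interpret it in §1.2 and review earlier proofs in §1.3. The theorem is proved in §2 and extended in §3.

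### 1.1. Statement of the Problem

Given $\lambda>0$, the problem is

$$
\begin{aligned}
\text{minimize:}\quad & f(x)=\tfrac12x^TCx-d^Tx-\lambda r(x)\\
\text{subject to:}\quad & Ax=b,\quad h(x)\le\tau,\quad l\le x\le u.
\end{aligned}\tag{1}
$$

Here $C$ is symmetric positive semidefinite, and $A$ is any matrix with $m$ rows. The functions $r(x)=\sum r_i(x_i)$ and $h(x)=\sum h_i(x_i)$ are separable. Each $r_i$ is concave, each $h_i$ is convex, and all are continuous with finitely many linear pieces. We allow $l_i=-\infty$ and $u_i=+\infty$.

### 1.2. Interpretation

The vector $x$ lists the holdings, and $C$ is the covariance matrix of returns. The function $r$ is expected return net of trading costs, and $\lambda$ is its weight against risk. Turnover is measured by $h$. Typically $h_i(x_i)=\max(x_i-x_i^0,0)$, where $x^0$ is the portfolio now held. The turnover constraint need not be strictly satisfiable, as the case $\tau=0$ shows.

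### 1.3. Existing Approaches

Perold refers to Rockafellar (1970, p. 283) for the theorem. The existence of multipliers is proved there by separating convex sets, assuming that the nonaffine constraints can be satisfied strictly. To cover every instance of (1) in this way, one first rewrites the piecewise linear functions with auxiliary variables and linear inequalities.

The shortest earlier route known to us passes through Farkas' lemma. One linearizes the problem, casts it as a system of linear inequalities, proves the lemma, and translates the conclusion back. Several brief proofs of the lemma are available. Komornik (1998) and Bartl (2012) use induction. Dax (1997) and Avis and Kaluzny (2004) show that an algorithm terminates. Kager (2022) uses representations of minimal support to prove that a finitely generated cone is closed, and then projects onto the cone. For linear programs, Forsgren and Wright (2014) replace the lemma by a perturbation that removes degeneracy.

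The penalty method of McShane (1973), developed further by Bertsekas and Ozdaglar (2002), is the source of our Step 2. In that method the approximate multipliers are normalized and a limit is taken. This gives Fritz John conditions, and a further argument is needed to show that the objective receives a nonzero weight. We take no limit of multipliers, so that stage disappears.

It is known that a finite quadratic penalty gives an exact dual solution of a linear program; see Mangasarian (2004) and the underlying perturbation result of Mangasarian and Meyer (1979). Those results are obtained from duality theory. Our contribution is to prove the exactness directly, by the reflection in Step 3, and to obtain the existence of multipliers from it. The reflection uses the standard fact that a polyhedron looks like a cone near each of its points. Kager's closedness proof likewise compares one term of a sequence with its limit. We know of no earlier proof of the multiplier rule that proceeds as below.

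## 2. The Optimality Conditions

We adopt Perold's two conventions. First, $r_i$ is set to $-\infty$ outside $[l_i,u_i]$. Second, a slack variable is added to the turnover constraint. We make it the last of the $n$ variables. Thus $l_n=0$, $u_n=\infty$, and $h_n(x_n)=x_n$ for $x_n\ge0$, while $f$ and $Ax$ do not depend on $x_n\ge 0$. With $B=\{x\in R^n:l\le x\le u\}$, the problem becomes

$$
\text{minimize } f(x) \text{ over } x\in B,\quad\text{subject to } Ax=b,\quad h(x)=\tau. \tag{2}
$$

A point is *feasible* if it lies in $B$ and satisfies these equations.

**Definition 1.** For $x\in B$, the set $\partial r(x)$ consists of all $s$ such that $r(y)\le r(x)+s^T(y-x)$ for every $y$. It is empty for $x\notin B$. For a convex function such as $h$, the inequality is reversed.

Varying one coordinate at a time shows that, for $x\in B$,

$$
\partial r(x)=\prod_i\,[r'_{i+},r'_{i-}],\qquad \partial h(x)=\prod_i\,[h'_{i-},h'_{i+}].
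$$

The subscripts $+$ and $-$ denote right and left derivatives at $x_i$. We put $r'_{i+}=-\infty$ if $x_i=u_i$ and $r'_{i-}=+\infty$ if $x_i=l_i$. Intervals contain only real numbers.

**Theorem 1** (Optimality Conditions). *Let $\lambda>0$. A point $x$ is optimal for (2) if and only if there are $\pi\in R^m$, $\xi\in R^n$ and $\rho\ge0$ with*

$$
Cx+A^T\pi-\xi=d,\qquad Ax=b,\qquad h(x)=\tau, \tag{3}
$$

$$
\xi\in\lambda\,\partial r(x)-\rho\,\partial h(x). \tag{4}
$$

The inequality on $\rho$ has to be weak, since the last coordinates of (3) and (4) force $\rho=0$ whenever the slack is positive.

Both sides of the equivalence require $x$ to be feasible, so we fix a feasible $x$. For $y\in B$ and $w=(\pi,\rho)$, define the residual, the linearized objective and the Lagrangian by

$$
F(y)=\bigl(Ay-b,\ h(y)-\tau\bigr),\qquad \varphi(y)=(Cx-d)^Ty-\lambda r(y),\qquad L_w(y)=\varphi(y)+w^TF(y).
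$$

Then $L_w=\varphi$ at feasible points, $L_w$ is convex when $\rho\ge0$, and

$$
f(y)-f(x)=\varphi(y)-\varphi(x)+\tfrac12(y-x)^TC(y-x). \tag{5}
$$

Let $\rho\ge0$ and let $\xi$ be given by (3). Up to a constant, $L_w(y)$ is the sum of the one-variable convex functions $\xi_iy_i-\lambda r_i(y_i)+\rho h_i(y_i)$. The $i$th of these is smallest at $x_i$ exactly when its right derivative there is nonnegative and its left derivative is nonpositive, that is, when

$$
\lambda r'_{i+}-\rho h'_{i+}\le\xi_i\le\lambda r'_{i-}-\rho h'_{i-}.
$$

This is the $i$th coordinate of (4). The theorem therefore says that *$x$ is optimal if and only if it minimizes some $L_w$, with $\rho\ge0$, over $B$.*

### 2.1. The Proof

If $x$ minimizes $L_w$ over $B$, then $\varphi(y)\ge\varphi(x)$ for every feasible $y$, and so $f(y)\ge f(x)$ by (5). Conversely, suppose that $x$ is optimal.

*Step 1: Linearize.* Let $z$ be feasible and put $y=x+\theta(z-x)$, where $0<\theta\le1$. By convexity $h(y)\le\tau$, so raising the slack makes $y$ feasible without changing $f(y)$. By (5) and the convexity of $\varphi$,

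$$
0\le f(y)-f(x)\le\theta\,[\varphi(z)-\varphi(x)]+O(\theta^2).
$$

Dividing by $\theta$ and letting $\theta\to0$ gives

$$
\varphi(x)\le\varphi(z)\quad\text{for every feasible } z. \tag{6}
$$

*Step 2: Penalize.* Let $X$ be the box $\{y\in B:|y_i-x_i|\le1\text{ for } i<n\}$. On $X$, the function $\varphi$ is bounded, and $\|F(y)\|\to\infty$ as $y_n\to\infty$. Hence, for $k=1,2,\dots$, the continuous function

$$
P_k=\varphi+\tfrac k2\|F\|^2
$$

has a minimizer $y^k$ over $X$. From $P_k(y^k)\le P_k(x)=\varphi(x)$ we get $F(y^k)\to0$. The $y^k$ are therefore bounded, and a subsequence converges to a feasible point $z\in X$.

Put $w^k=(\pi^k,\rho^k)=kF(y^k)$ and $L_k=L_{w^k}$. We have $\rho^k\ge0$, since otherwise a small increase in the slack would lower $P_k$. So $L_k$ is convex. For fixed $k$ and $v\in X$, let $y=y^k+\theta(v-y^k)$, where $0<\theta\le1$. As $F$ is Lipschitz,

$$
\begin{aligned}
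0\le P_k(y)-P_k(y^k)&=L_k(y)-L_k(y^k)+\tfrac k2\|F(y)-F(y^k)\|^2\\
&\le\theta\,[L_k(v)-L_k(y^k)]+O(\theta^2).
\end{aligned}
$$

As in Step 1, it follows that

$$
L_k(y^k)\le L_k(v)\quad\text{for every } v\in X. \tag{7}
$$

*Step 3: Reflect.* Count the finite ends of the $i$th side of $X$ among the breakpoints of $r_i$ and $h_i$. There are finitely many breakpoints, and the reflected point $z'=2y^k-z$ tends to $z$ along the subsequence. We can therefore fix a $k$ for which, in every coordinate, the interval from $z_i$ to $z'_i$ contains no breakpoint except possibly $z_i$.

The segment from $z$ to $z'$ heads into $X$, because its midpoint $y^k$ lies in $X$, and it meets no new breakpoint. So it stays in $X$, and $L_k$ is affine on it. By (6), and by (7) with $v=z'$,

$$
L_k(x)=\varphi(x)\le\varphi(z)=L_k(z)=2L_k(y^k)-L_k(z')\le L_k(y^k).
$$

Thus $x$ also minimizes $L_k$ over $X$. Since $X$ is a neighborhood of $x$ in $B$ and $L_k$ is convex, $x$ minimizes $L_k$ over $B$. ∎

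### 2.2. Discussion

It is instructive to set this proof beside the route through Farkas' lemma. Both linearize, as in Step 1. Step 2 is the routine calculation that, in a geometric proof of the lemma, produces a normal vector from a nearest point. The saving comes in the rest. The substantial part of the lemma, whether a closedness proof, an induction or a termination argument, is replaced by the midpoint identity of Step 3. Moreover, $r$ and $h$ are never converted into a system of linear inequalities, so there is nothing to translate back.

Farkas' lemma is in fact a corollary. Suppose that $c^Tv\ge0$ whenever $Av=0$ and $v\ge0$. Take $C=0$, $d=-c$, $b=0$ and $\tau=0$. Let $r$ vanish on the nonnegative orthant, and let $h$ be an appended slack alone. The origin is optimal, and Theorem 1 supplies a $\pi$ with $c+A^T\pi\ge0$.

The points $y^k$ need never be feasible. If we minimize $-y$ over $[-1,1]$ subject to $y=0$, then $y^k=1/k$, yet $\pi^k=1$ is the exact multiplier for every $k$.

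Piecewise linearity is essential only in Step 3, and it cannot simply be dropped. The problem of minimizing $-y_1$ subject to $y_1^2+y_2=0$, $y_2\ge0$, has an optimal solution but no multiplier.

The proof also applies at $\lambda=0$. There $\lambda r$ is read as $0$ on $B$ and $-\infty$ elsewhere, and $\lambda\,\partial r$ as $\partial(\lambda r)$.

## 3. Minimum Transaction Sizes

To discourage small trades, Perold (1984, §4) uses a model with $t$ factors. Its variance is $\sum d_{ii}x_i^2+q^TPq$, where $d_{ii}\ge0$ and $P$ is positive semidefinite. The factor loadings $q$ are extra variables, tied to the holdings by the equations $Gx-q=0$. Each parabola $d_{ii}x_i^2$ is replaced by its chords over the two intervals of forbidden holdings on either side of $x_i^0$. The resulting functions $g_i$ are convex, but in general they are neither quadratic nor piecewise linear. The following extension supplies the optimality conditions for this problem.

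**Theorem 2.** *Add $\tfrac12g(x)=\tfrac12\sum_{i<n}g_i(x_i)$ to the objective of (2), where each $g_i:R\to R$ is convex. Then Theorem 1 holds with (4) replaced by*

$$
\xi\in\lambda\,\partial r(x)-\rho\,\partial h(x)-\tfrac12\partial g(x).
$$

*Proof.* For the fixed feasible $x$, let

$$
\hat g_i(s)=g_i(x_i)+\max\{g'_{i-}\cdot(s-x_i),\ g'_{i+}\cdot(s-x_i)\}.
$$

This convex function has at most two linear pieces, and it has the same value and one-sided derivatives at $x_i$ as $g_i$. Also $0\le g_i(s)-\hat g_i(s)=o(|s-x_i|)$.

Add $\frac12\sum\hat g_i(y_i)$ to $\varphi(y)$, and count $x_i$ among the breakpoints. The remainder in (5) is still nonnegative, and it is $o(\|y-x\|)$. The proof in §2 now applies, with $o(\theta)$ in place of $O(\theta^2)$ in Step 1. ∎

### 3.1. Remarks

(i) Perold's bound on the number of forbidden holdings can be stated without reference to a basis. Assume that the open forbidden intervals lie within the bounds and contain no breakpoint of $r$ or $h$. Let $x$ be optimal in the factor model, and let $\gamma$ index its forbidden holdings.

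Suppose that $v$ is supported on $\gamma$ and satisfies the $m+t+1$ equations

$$
Av=0,\qquad Gv=0,\qquad \sum_{i\in\gamma}h_i'(x_i)v_i=0.
$$

For small $|\theta|$, the point $x+\theta v$ is feasible with the same $q$. The objective is affine in $\theta$, and hence constant by optimality. These vectors $v$ form a space of dimension at least $|\gamma|-(m+t+1)$. Therefore $|\gamma|\le m+t+1$ at an extreme point of the optimal set, and $|\gamma|\le m+t+2$ on an edge of it. This is Perold's rank argument in geometric form; see also Udell and Boyd (2016).

(ii) Theorems 1 and 2 characterize the points that the parametric algorithm must visit. The termination of its pivoting scheme is a separate question, going back to Markowitz (1956) and Wolfe (1959), and is not treated here.

## Bibliography

Avis, D. and B. Kaluzny, "Solving Inequalities and Proving Farkas's Lemma Made Easy," *Amer. Math. Monthly*, 111 (2004), 152–157.

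Bartl, D., "A Very Short Algebraic Proof of the Farkas Lemma," *Math. Methods Oper. Res.*, 75 (2012), 101–104.

Bertsekas, D. P. and A. E. Ozdaglar, "Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization," *J. Optim. Theory Appl.*, 114 (2002), 287–343.

Dax, A., "An Elementary Proof of Farkas' Lemma," *SIAM Rev.*, 39 (1997), 503–507.

Forsgren, A. and M. H. Wright, "An Elementary Proof of Linear Programming Optimality Conditions without Using Farkas' Lemma," arXiv:1407.1240, 2014.

Kager, W., "A Short Simple Proof of Closedness of Convex Cones and Farkas' Lemma," arXiv:2208.11678, 2022.

Komornik, V., "A Simple Proof of Farkas' Lemma," *Amer. Math. Monthly*, 105 (1998), 949–950.

Mangasarian, O. L., "A Newton Method for Linear Programming," *J. Optim. Theory Appl.*, 121 (2004), 1–18.

——— and R. R. Meyer, "Nonlinear Perturbation of Linear Programs," *SIAM J. Control Optim.*, 17 (1979), 745–752.

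Markowitz, H. M., "The Optimization of a Quadratic Function Subject to Linear Constraints," *Naval Res. Logist. Quart.*, 3 (1956), 111–133.

McShane, E. J., "The Lagrange Multiplier Rule," *Amer. Math. Monthly*, 80 (1973), 922–925.

Perold, A. F., "Large-Scale Portfolio Optimization," *Management Sci.*, 30 (1984), 1143–1160.

Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.

Udell, M. and S. Boyd, "Bounding Duality Gap for Separable Problems with Linear Constraints," *Comput. Optim. Appl.*, 64 (2016), 355–378.

Wolfe, P., "The Simplex Method for Quadratic Programming," *Econometrica*, 27 (1959), 382–398.
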